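\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\emath}{\mathrm{e}}
\newcommand{\iac}{\mathrm{i}}
\newcommand{\ol}{\overline}
\newcommand{\db}{\bar\partial}

\begin{document}
\title[Random Kernel Projections in the Hardy Space]{Comparison of Sampling
Distributions and Exact Approximation Classes for Random Kernel Projections in
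the Hardy Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $e_n^P(f)$ be the mean squared distance from a function $f$ in the Hardy
space $H^2$ to the span of the Szeg\H o kernels $K_{x_1},\dots,K_{x_n}$, where
the points are drawn independently from a probability measure $P$ on the disc.
Ayd\i n and Gheondea attached to $P$ a space $\cH_P$, with reproducing kernel
$K_P$, on which $e_n^P(f)=O(1/n)$. We ask how much $K_P$, which records the
effect of one sample, says about arbitrary functions and sample sizes. The
answer involves only $w_P(z)=K_P(z,z)/K(z,z)$. We prove that the infimum of the
numbers $c$ such that $\lceil cn\rceil$ samples from $P$ approximate every
function as well as $n$ samples from $Q$, up to a constant factor, is exactly
\[
\sup_{|z|<1}\frac{\log(1-w_Q(z))}{\log(1-w_P(z))}.
\]
For every $s>0$, we show that the functions with
$\sum n^{s-1}e_n^P(f)<\infty$ form the space $\cH_\mu$ of the measure
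$\de\mu=w_P^s\,\partial\db\log(1/w_P)\de A$, with a norm equivalence that is
uniform in $P$. The same spaces govern the almost sure rates, and the sublevel
sets of $1-w_P$ govern the geometric rates. No regularity of the distributions
is assumed. Rotation invariant distributions and the hyperbolic secant kernel
are treated as examples.
\end{abstract}
\maketitle

\section{Introduction}

Kernel interpolation replaces a function $f$ in a reproducing kernel Hilbert
space (RKHS) by its orthogonal projection $\pi^n_xf$ onto the span of the
kernel functions $K_{x_1},\dots,K_{x_n}$. When the points are sampled
independently from a probability measure $P$, the basic measure of its quality
is
\[
e_n(f)=e_n^P(f):=\EE\,\|f-\pi^n_xf\|^2,
\]
where the norm is that of the RKHS. Upper bounds for this quantity are available
in great generality. Upper bounds alone, however, cannot tell which functions
are approximated at a given rate, or whether one sampling distribution is better
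than another.

We first recall the estimate from which our question arises. A.D.~Ayd\i n and
A.~Gheondea \cite{AG} introduced the range $\cH_P$ of the operator
$\lambda\mapsto\int\lambda(a)K_a\de P(a)$ on $L^2(K(a,a)\de P(a))$, and showed
that it is a RKHS with kernel
\begin{equation}\label{e:kp}
K_P(z,\zeta)=\int\frac{K(z,a)K(a,\zeta)}{K(a,a)}\de P(a).
\end{equation}
The proof of their main result \cite[Theorem~3.5]{AG} gives
\begin{equation}\label{e:ag}
e_n(f)\le\frac1n\bigl(\|f\|_{\cH_P}^2-\|f\|^2\bigr),\quad f\in\cH_P.
\end{equation}
One of their two examples is the Hardy space $H^2$ of the unit disc $\DD$,
sampled from area measure. Other general upper bounds, in terms of the spectrum
of an integral operator, are due to F.~Bach \cite{Bach}; see also the survey of
M.~Sonnleitner and M.~Ullrich \cite{SU}. Inverse theorems for radial kernels and
deterministic points were obtained by R.~Schaback and H.~Wendland \cite{SW}.

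In $H^2$ the approximants are rational functions with random poles. For
prescribed poles with a regular asymptotic distribution, J.L.~Walsh \cite{Walsh}
related geometric convergence to analytic continuation. For poles chosen
optimally for each function, the work of V.V.~Peller, S.~Semmes and
A.A.~Pekarskii leads to Besov classes, see \cite{Peller}, and E.M.~Dyn'kin
\cite{Dyn93,Dyn97} developed an approach to such questions through
$\db$-extensions and Green's formula. For random points with rotation invariant
laws, X.~Massaneda and P.J.~Thomas \cite{MT} and recently B.H.~Haak \cite{Haak}
determined when one obtains a sampling sequence or a representing system. We are
not aware of earlier inverse or comparison theorems for independent points with
a general distribution.

The kernel \eqref{e:kp} is that of the operator $\EE\pi^1_x$, so it describes a
single sample. This article is concerned with the following question: \emph{can
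one read off from $K_P$ the true rate of approximation of every function, and
decide which of two distributions is better?} For $H^2$ we show that one can,
for all $P$, and that the diagonal of $K_P$ suffices. Put
\begin{equation}\label{e:wm}
w_P(z):=\frac{K_P(z,z)}{K(z,z)},\qquad m_P(z):=1-w_P(z).
\end{equation}

Our first main result, Theorem~\ref{t:compare}, states that the pointwise
inequality $m_P^c\le m_Q$ is equivalent to
\[
e_N^P(f)\le C_0\Bigl(1-\frac{cn}{N}\Bigr)^{-4}e_n^Q(f),
\quad f\in H^2,\ n\ge0,\ N\ge c(n+2),
\]
where $C_0$ is an absolute constant. Thus a test with one sample, made on kernel
functions only, gives the exact relative cost of two distributions for all
functions. Our second main result, Theorem~\ref{t:classes}, states that, for
every $s>0$,
\[
\sum_{n=0}^\infty(n+1)^{s-1}e_n^P(f)\asymp\|f\|^2_{\cH_{\mu_s}},
\qquad \de\mu_s=w_P^s\,\partial\db\log\frac1{w_P}\de A,
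\]
with constants depending only on $s$. So the construction of \cite{AG} produces
all the polynomial approximation classes, once it is applied to the right
measures. Almost sure rates and geometric rates are characterized in
Theorems~\ref{t:as} and \ref{t:geom}. In the example of \cite{AG}, it follows
that $\cH_P$ is exactly the class on which $\sum ne_n(f)<\infty$, so that the
order $1/n$ in \eqref{e:ag} improves to $o(1/n^2)$.

The proofs combine $\db$-extensions with the method of T.~Wolff and A.~Uchiyama
for ideals of $H^\infty$, see \cite[Chapter~VIII]{Garnett} and \cite{Treil07}.
The general theorems on ideals would lose a factor $2$ in the number of samples,
and S.~Treil \cite{Treil02} showed that the corresponding exponent cannot be
improved in general. We avoid this loss by using the symmetry and independence
of the sample. The results are specific to the Szeg\H o kernel and to kernels
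obtained from it by rescaling and change of variable. Section~\ref{s:ex} treats
rotation invariant distributions on $\DD$ and one such kernel on the real line.

\section{Notation and Preliminary Results}

\subsection{The Hardy Space and the Spaces $\cH_\mu$}
Let $A$ be normalized area measure on $\DD$ and $\sigma$ normalized arc length
on $\TT=\partial\DD$. The space $H^2$ consists of the functions
$f=\sum_{k\ge0}f_kz^k$ with $\|f\|_2^2=\sum|f_k|^2<\infty$. Its kernel is
$K_\zeta(z)=K(z,\zeta)=(1-z\ol\zeta)^{-1}$. The Blaschke factors
$b_a(z)=(z-a)/(1-\ol az)$ satisfy
\begin{equation}\label{e:mob}
1-b_a(z)\ol{b_a(\zeta)}=\frac{K(z,a)K(a,\zeta)}{K(a,a)K(z,\zeta)}.
\end{equation}

For $x=(x_i)_i\in\DD^\NN$ put $B_0=1$ and $B_n=b_{x_1}\cdots b_{x_n}$, and let
$\pi^n_x$ be the orthogonal projection onto
\begin{equation}\label{e:model}
H^2\ominus B_nH^2=\Bigl\{\frac{p(z)}{\prod_{i\le n}(1-\ol{x_i}z)}\Bigm|
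p\text{ a polynomial},\ \deg p<n\Bigr\}.
\end{equation}
For distinct points this space is the span of $K_{x_1},\dots,K_{x_n}$, and this
is the almost sure situation when $P$ has no atoms. Repeated points are counted
with multiplicity, as in Hermite interpolation.

The definition of $\cH_P$ extends to some infinite measures. Let $\mu$ be a
positive measure on $\DD$ such that
\begin{equation}\label{e:adm}
[g]_\mu^2:=\int_\DD|g(z)|^2(1-|z|^2)\de\mu(z)\le C\|g\|_2^2,\quad g\in H^2.
\end{equation}
Every finite measure has this property. The map $g\mapsto(1-|z|^2)g$ is then
bounded from $H^2$ to $L^2(K(z,z)\de\mu)$, and its adjoint is the weak integral
$\lambda\mapsto\int\lambda(z)K_z\de\mu(z)$. We denote by $\cH_\mu$ the range of
this adjoint, with the range norm. By the Riesz representation theorem,
\begin{equation}\label{e:dual}
\|f\|_{\cH_\mu}=\sup\{|\langle g,f\rangle|\mid g\in H^2,\ [g]_\mu\le1\},
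\end{equation}
and the supremum is finite exactly when $f\in\cH_\mu$. By density it can be
restricted to $g\in H^\infty$.

\subsection{Green's Formula and Vector-Valued Functions}
We write $\Delta=\partial\db$ and $\de\gamma=\log|z|^{-2}\de A$. For
$u\in C^2(\DD)$ and $0<r<1$, Green's formula reads
\begin{equation}\label{e:green}
\int_\TT u(r\zeta)\de\sigma(\zeta)-u(0)
=\int_\DD\Delta u(z)\log^+\frac{r^2}{|z|^2}\de A(z).
\end{equation}
If $\Delta u\ge0$ or $\Delta u\in L^1(\gamma)$, the right hand side tends to
$\int\Delta u\de\gamma$ as $r\to1$.

Let $\cE$ be a separable Hilbert space. For $U$ in the Hardy space $H^2(\cE)$,
the symbol $\|U\|$ denotes the function $z\mapsto\|U(z)\|_\cE$, while $\|U\|_2$
denotes the Hardy norm. From \eqref{e:green} we get
\begin{equation}\label{e:lp}
\|U(0)\|^2+\int_\DD\|U'\|^2\de\gamma=\|U\|_2^2.
\end{equation}
If $U\ne0$, the scalar outer function $h$ with $|h|=\|U\|$ on $\TT$ satisfies
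$\|U\|\le|h|$ on $\DD$. The following lemma is well known, e.g.\ see
\cite[Lemma~2.1]{Treil07}.

\begin{lemma}[Uchiyama]\label{l:uch}
Let $u\in C^2(\DD)$ be subharmonic with $0\le u\le1$. Then
\[
\int_\DD\|U\|^2\Delta u\de\gamma\le\emath\|U\|_2^2,\quad U\in H^2(\cE).
\]
The same holds with $\theta^2|\phi|^{2\theta-2}|\phi'|^2$ in place of
$\Delta u$, if $0<\theta\le1$ and $\phi\not\equiv0$ is holomorphic with
$|\phi|\le1$.
\end{lemma}

\begin{proof}
Apply \eqref{e:green} to $\emath^u\|U\|^2$, whose Laplacian is
$\emath^u(\|U\|^2\Delta u+\|U'+U\partial u\|^2)$. For the second assertion take
$u=((|\phi|^2+\epsilon)/(1+\epsilon))^\theta$, let $\epsilon\to0$, and use
Fatou's Lemma.
\end{proof}

\section{Main Results}

In this section $P$ is an arbitrary Borel probability measure on $\DD$, and
$\EE$ is the expectation with respect to $P^\NN$. We take $\cE=L^2(P^\NN)$ and
regard random holomorphic functions as $\cE$-valued functions, so that
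$\|U(z)\|^2=\EE|U(z)|^2$. The index $P$ is omitted when there is no ambiguity.

\subsection{The Kernel $K_P$ and Averages of the Interpolants}
Integrating \eqref{e:mob} in $a$, we see that the function $m$ in \eqref{e:wm}
is $m=\|B_1\|^2$. It is smooth, $0\le m<1$, and $m(z)\to1$ as $|z|\to1$ by
dominated convergence. Unless $P$ is a point mass, $m$ has no zeros and hence
$\inf m>0$. We shall use the function
\begin{equation}\label{e:rho}
\varrho:=\Delta\log\frac1w=\frac{\Delta m}{w}+\frac{|\partial m|^2}{w^2}.
\end{equation}
Both terms are nonnegative. Since $K_P(z,z)$ is the squared norm of a
holomorphic vector function, its logarithm is subharmonic, and therefore
\begin{equation}\label{e:rhobound}
\varrho\le\Delta\log K(z,z)=(1-|z|^2)^{-2}.
\end{equation}

\begin{proposition}\label{p:kernel}
For all $n\ge0$ and $z,\zeta\in\DD$,
\[
\EE\langle(I-\pi^n_x)K_\zeta,K_z\rangle
=K(z,\zeta)\Bigl(1-\frac{K_P(z,\zeta)}{K(z,\zeta)}\Bigr)^n.
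\]
In particular, $e_n(K_z)=K(z,z)m(z)^n$, and $e_n(f)$ decreases to $0$ for every
$f\in H^2$.
\end{proposition}

\begin{proof}
The kernel of $B_nH^2$ is $B_n(z)\ol{B_n(\zeta)}K(z,\zeta)$. Take expectations,
using independence and \eqref{e:mob}. The last assertion holds because the
kernel functions are total and $e_n^{1/2}$ is a seminorm bounded by
$\|\cdot\|_2$.
\end{proof}

To pass from kernel functions to a general $f\in H^2$, we build approximate
extensions of $\ol f$ from $\TT$ into $\DD$. Fix $f$, write $e_n=e_n(f)$, and
consider the random rational functions
\[
R_n(z):=\ol{(\pi^n_xf)(1/\ol z)},\qquad
Z_{k,n}:=B_n(R_n-R_k),\qquad W_n:=Z_{n-1,n},
\]
where $0\le k\le n$. By \eqref{e:model}, $Z_{k,n}$ has no poles in $\ol\DD$ and
vanishes at $0$. Since $R_n=\ol{\pi^n_xf}$ on $\TT$ and the projections increase
with $n$,
\begin{equation}\label{e:znorm}
Z_{k,n}\in H^2(\cE),\qquad\|Z_{k,n}\|_2^2=e_k-e_n.
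\end{equation}
On the set $\{m>0\}$ we define
\[
\Phi_n:=m^{-n}\,\EE\bigl(Z_{0,n}\ol{B_n}\bigr),\qquad
\ell:=\frac{\partial m}{m},\qquad\kappa:=\Delta\log m.
\]
Thus $\Phi_0=0$, and $\Phi_n(z)$ is the average of $R_n(z)$ with the weight
$|B_n(z)|^2$, which cancels the poles. By independence, $\|B_n\|^2=m^n$ and
\begin{equation}\label{e:diff}
\Phi_n-\Phi_k=m^{-n}\,\EE\bigl(Z_{k,n}\ol{B_n}\bigr),\qquad
|\Phi_n-\Phi_k|\le m^{-n/2}\|Z_{k,n}\|.
\end{equation}

The next lemma is the key step: $\db\Phi_n$ depends only on the last increment
$W_n$. The use of symmetry is similar to that in the inequality of B.~Efron and
C.~Stein \cite{ES}.

\begin{lemma}\label{l:ext}
Let $n\ge1$. As $r\to1$, the functions $\Phi_n(r\,\cdot)$ converge in
$L^2(\sigma)$ to $\ol{\EE\pi^n_xf}$. On $\{m>0\}$ we have $\kappa\ge0$ and
\begin{align}
|\db\Phi_n|&\le nm^{-n/2}\sqrt\kappa\,\|W_n\|,\label{e:db}\\
|\Delta\Phi_n|&\le nm^{-n/2}\sqrt\kappa\,
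\bigl(\|W_n'\|+(\sqrt\kappa+n|\ell|)\|W_n\|\bigr).\label{e:lap}
\end{align}
\end{lemma}

\begin{proof}
The functions $Z_{0,n}(r\,\cdot)$ converge to $B_n\ol{\pi^n_xf}$ in
$L^2(\sigma\otimes P^\NN)$, and $(m^{-n}\ol{B_n})(r\,\cdot)$ converges to
$\ol{B_n}$ pointwise and boundedly. This proves the first assertion.

Put $\beta_i=b_{x_i}'-\ell b_{x_i}$. Since
$\partial m=\EE(b_{x_i}'\ol{b_{x_i}})$ and $\Delta m=\EE|b_{x_i}'|^2$, we have
\[
\EE(b_{x_i}\ol{\beta_i})=0,\quad\EE|\beta_i|^2=m\kappa,\quad
\db\beta_i=-\kappa b_{x_i},\quad\db(\ol{b_{x_i}}/m)=\ol{\beta_i}/m.
\]
Apply $\db$ to $\Phi_n=\EE(Z_{0,n}\prod_{i\le n}\ol{b_{x_i}}/m)$. Since
$Z_{0,n}$ is holomorphic in $z$ and symmetric in $x_1,\dots,x_n$, the $n$
resulting terms are equal, and
\[
\db\Phi_n=nm^{-n}\,\EE\bigl(Z_{0,n}\ol{B_{n-1}\beta_n}\bigr)
=nm^{-n}\,\EE\bigl(W_n\ol{B_{n-1}\beta_n}\bigr).
\]
For the second equality, note that $Z_{0,n}-W_n=b_{x_n}Z_{0,n-1}$ contributes
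zero when we integrate in $x_n$. Applying $\partial$, we obtain
\[
\Delta\Phi_n=nm^{-n}\,\EE\bigl((W_n'-n\ell W_n)\ol{B_{n-1}\beta_n}
-\kappa W_n\ol{B_n}\bigr).
\]
As $\|B_{n-1}\beta_n\|^2=m^n\kappa$, both estimates follow from the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{Two-Sided Error Bounds and Comparison of Distributions}
For real $t\ge0$ define
\[
\tau_t(f):=\sup\bigl\{|\langle\phi h,f\rangle|^2\bigm|
\phi\in H^\infty,\ |\phi|^2\le m^t\text{ on }\DD,\ \|h\|_2\le1\bigr\}.
\]
This quantity is deterministic. It depends on $P$ and $t$ only through the
function $m^t$, and it does so monotonically.

\begin{theorem}[Two-Sided Error Bound]\label{t:two}
There is an absolute constant $C_0$ such that, for all $P$, all $f\in H^2$, all
integers $n\ge0$ and all $t\ge n+2$,
\[
C_0^{-1}\Bigl(1-\frac nt\Bigr)^4\tau_t(f)\le e_n(f)\le\tau_n(f).
\]
\end{theorem}

\begin{proof}
For the upper bound we may assume $e_n>0$. Write $f-\pi^n_xf=B_nG$, where
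$G\in H^2(\cE)$ and $\|G\|_2^2=e_n$, and let $h$ be the outer function with
$|h|=\|G\|$ on $\TT$. The function $g=\EE(B_nG)$ satisfies
$\langle g,f\rangle=e_n$ and $|g|\le m^{n/2}\|G\|\le m^{n/2}|h|$. Hence
$g=\phi h$ with $|\phi|^2\le m^n$, and
$e_n^2\le\tau_n(f)\|h\|_2^2=\tau_n(f)e_n$.

For the lower bound let $g=\phi h$, where $\phi\not\equiv0$, $|\phi|^2\le m^t$
and $\|h\|_2\le1$. Then $\|g\|_2\le1$. If $P$ is the point mass at $a$, then
$g\in b_a^nH^2$ and $|\langle g,f\rangle|^2\le e_n$. We may therefore assume
that $m>0$ on $\DD$.

Let $j$ be an integer with $1\le j<t$, and put $c=(t-j)/2$, $\theta=c/t$,
\[
p:=(\Delta m^c)^{1/2}=m^{c/2}(c\kappa+c^2|\ell|^2)^{1/2},\qquad
q:=\theta|\phi|^{\theta-1}|\phi'|.
\]
Then $m^{c/2}\sqrt\kappa\le c^{-1/2}p$ and $m^{c/2}|\ell|\le p/c$. Since
$|\phi|\le|\phi|^{1-\theta}\le m^{(j+c)/2}$, we have, off the zeros of $\phi$,
\[
|g|\le m^{j/2+c}|h|,\qquad|g'|\le m^{(j+c)/2}\Bigl(|h'|+\frac tc\,q|h|\Bigr).
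\]
We multiply these inequalities by \eqref{e:lap} and \eqref{e:db}, respectively.
Using $j\le t$ and $c^{-1/2}\le t/c$, we get
\begin{align*}
|g\,\Delta\Phi_j|&\le\frac t{\sqrt c}\,p|h|
\Bigl(\|W_j'\|+\frac{2t}c\,p\|W_j\|\Bigr),\\
|g'\,\db\Phi_j|&\le\frac t{\sqrt c}\,p\|W_j\|\Bigl(|h'|+\frac tc\,q|h|\Bigr).
\end{align*}
By \eqref{e:lp} and Lemma~\ref{l:uch}, the functions $|h'|$, $p|h|$, $q|h|$ have
norm at most $\sqrt\emath$ in $L^2(\gamma)$, and the functions $\|W_j'\|$,
$p\|W_j\|$ have norm at most $\sqrt\emath\|W_j\|_2$. Since
$\Delta(g\Phi_j)=g\,\Delta\Phi_j+g'\,\db\Phi_j$, it follows that
\[
\int_\DD|\Delta(g\Phi_j)|\de\gamma\le5\emath\,t^2c^{-3/2}\|W_j\|_2.
\]
Now $\Phi_j(0)=0$, so \eqref{e:green} and Lemma~\ref{l:ext} give
$\int\Delta(g\Phi_j)\de\gamma=\langle g,\EE\pi^j_xf\rangle$. Together with
$\|f-\EE\pi^j_xf\|_2\le\sqrt{e_j}$ and \eqref{e:znorm}, this yields
\begin{equation}\label{e:step}
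|\langle g,f\rangle|\le\sqrt{e_j}+5\emath\,t^2c^{-3/2}\sqrt{e_{j-1}-e_j}.
\end{equation}

Finally, let $k=\lfloor(t-n)/2\rfloor\ge(t-n)/4$. There is
$j\in\{n+1,\dots,n+k\}$ with $e_{j-1}-e_j\le e_n/k$, and for this $j$ we have
$c\ge(t-n)/4$. Then \eqref{e:step} gives
$|\langle g,f\rangle|\le(1+80\emath)(1-n/t)^{-2}\sqrt{e_n}$, and we may take
$C_0=(1+80\emath)^2$.
\end{proof}

The lower bound is the dual form of a division problem by the vector function
$B_n$. For a general bounded vector function $F$, division is possible under the
condition $|\phi|\le\|F\|^{2+\epsilon}$, but not always under
$|\phi|\le\|F\|^2$, see \cite{Treil02,Treil07}. That condition would require
$t>2n$. The range $t\ge n+2$ is analogous to the theorem of J.~Brian\c con and
H.~Skoda \cite{BS} on powers of ideals, and it is what makes the next result
exact.

\begin{theorem}[Comparison of Sampling Distributions]\label{t:compare}
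Let $P$ and $Q$ be probability measures on $\DD$ and let $c>0$. The following
are equivalent.
\begin{itemize}
\item[(i)] $m_P(z)^c\le m_Q(z)$ for all $z\in\DD$.
\item[(ii)] For all $f\in H^2$ and all integers $n\ge0$ and $N\ge c(n+2)$,
\[
e_N^P(f)\le C_0\Bigl(1-\frac{cn}N\Bigr)^{-4}e_n^Q(f).
\]
\item[(iii)] For each $c'>c$ and $z\in\DD$, we have
$e^P_{\lceil c'n\rceil}(K_z)=O(e_n^Q(K_z))$ as $n\to\infty$.
\end{itemize}
If neither measure is a point mass, these conditions hold exactly when
\[
c\ge\Lambda(P,Q):=\sup_{z\in\DD}\frac{\log m_Q(z)}{\log m_P(z)},
\]
and $\Lambda(P,Q)$ is finite if and only if $K_Q(z,z)/K_P(z,z)$ is bounded.
\end{theorem}

\begin{proof}
If (i) holds, then $m_P^N\le m_Q^{N/c}$. By Theorem~\ref{t:two}, applied first
to $P$ and then to $Q$ with $t=N/c$,
\[
e_N^P(f)\le\tau_N^P(f)\le\tau_{N/c}^Q(f)\le C_0(1-cn/N)^{-4}e_n^Q(f).
\]
Clearly (ii) implies (iii). By Proposition~\ref{p:kernel}, (iii) means that
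$m_P(z)^{\lceil c'n\rceil}=O(m_Q(z)^n)$. Taking $n$-th roots and then letting
$c'\to c$ gives (i). If $P$ is not a point mass then $\inf m_P>0$, so
$-\log m_P$ lies between two positive multiples of $w_P$. The same holds for
$Q$, and the last assertions follow.
\end{proof}

\subsection{The Approximation Classes}
For $s>0$, let $\cA^s=\cA^s_P$ be the space of all $f\in H^2$ for which
\[
\|f\|_{\cA^s}^2:=\sum_{n=0}^\infty(n+1)^{s-1}e_n(f)<\infty.
\]
In this subsection the constants in $\lesssim$ and $\asymp$ depend only on $s$.
By the monotonicity of $e_n$ and by Proposition~\ref{p:kernel},
\begin{equation}\label{e:dyadic}
\|f\|_{\cA^s}^2\asymp\sum_{j=0}^\infty2^{js}e_{2^j-1}(f),\qquad
\|K_z\|_{\cA^s}^2\asymp K(z,z)w(z)^{-s}.
\end{equation}
With $\varrho$ as in \eqref{e:rho} and $\alpha=\min(s,1)/2$, we put
\[
\de\mu_s:=w^s\varrho\de A,\qquad\de\nu:=w^s\varrho\de\gamma,\qquad
\eta(y):=y^\alpha\exp(-y^\alpha).
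\]
Since $1-|z|^2\le\log|z|^{-2}$, we have $[g]_{\mu_s}\le\|g\|_{L^2(\nu)}$.

\begin{lemma}\label{l:weights}
{\rm(a)} For all $j\ge0$ and all Hilbert space valued $H^2$ functions $U$,
\[
\int_\DD\|U\|^2\eta(2^jw)\varrho\de\gamma\lesssim\|U\|_2^2.
\]
In particular, $\nu$ is finite and $\mu_s$ satisfies \eqref{e:adm}.

{\rm(b)} For all $g\in H^\infty$,
\[
w(0)^s|g(0)|^2+\int_\DD|g'|^2w^s\de\gamma\lesssim\|g\|^2_{L^2(\nu)}.
\]
If $s<1$, the reverse estimate holds as well.

{\rm(c)} If $s>1$, then $\mu_s(\DD)\le s/(s-1)$.
\end{lemma}

\begin{proof}
(a) Let $y=2^jw$ and $u=\exp(-y^\alpha)$. Then
\[
\Delta u=\alpha\eta(y)\Bigl(\frac{\Delta m}w
+(1-\alpha+\alpha y^\alpha)\frac{|\partial m|^2}{w^2}\Bigr)
\ge\alpha(1-\alpha)\eta(y)\varrho,
\]
and Lemma~\ref{l:uch} applies. For the last assertion use
$w^s\le\emath\,\eta(w)$.

(b) We have
$\Delta(|g|^2w^s)=w^s(|g'-sg\,\partial m/w|^2-s\varrho|g|^2)$, and $|g|^2w^s$
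tends to $0$ at the boundary. Applying \eqref{e:green}, and monotone convergence
to each of the two terms, we get
\[
w(0)^s|g(0)|^2+\int_\DD\Bigl|g'-sg\frac{\partial m}w\Bigr|^2w^s\de\gamma
=s\|g\|^2_{L^2(\nu)}.
\]
By \eqref{e:rho}, the norm of $sg\,\partial m/w$ in $L^2(w^s\de\gamma)$ is at
most $s\|g\|_{L^2(\nu)}$. Both estimates follow from the triangle inequality,
the reverse one because $s<\sqrt s$ when $s<1$.

(c) The means $\int w(r\zeta)^s\de\sigma(\zeta)$ are positive and tend to $0$.
Their derivative is therefore nonpositive along a sequence $r\to1$, and for such
$r$ we have $\int_{r\DD}\Delta(w^s)\de A\le0$. Expanding $\Delta(w^s)$ and
passing to the limit gives
\[
(s-1)\int_\DD w^{s-2}|\partial m|^2\de A\le\int_\DD w^{s-1}\Delta m\de A
\le\EE\int_\DD|b_{x_1}'|^2\de A=1.
\]
It remains to use \eqref{e:rho}.
\end{proof}

\begin{theorem}[Direct and Inverse Theorem]\label{t:classes}
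For every probability measure $P$ on $\DD$ and every $s>0$ we have
$\cA^s_P=\cH_{\mu_s}$, and
\[
\|f\|_{\cA^s_P}\asymp\|f\|_{\cH_{\mu_s}}
\]
with constants depending only on $s$. In particular, for $s>1$ we have
$\cA^s_P=\cH_{P_s}$ for the probability measure $P_s=\mu_s/\mu_s(\DD)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the direct estimate.} Consider a finite sum
\[
g=\sum_{j\ge0}2^{js/2}\phi_jh_j,\qquad|\phi_j|^2\le m^{2^j-1},\quad
\sum_j\|h_j\|_2^2\le1,
\]
with $\phi_j\in H^\infty$ and $h_j\in H^2$. With $y_j=2^jw$ we have
$m^{2^j-1}\le\emath^{1-y_j}$, and so
\[
w^{s/2}2^{js/2}|\phi_j|\le y_j^{s/2}\emath^{(1-y_j)/2}\lesssim\eta(y_j).
\]
Since $\sum_j\eta(y_j)\lesssim1$, the Cauchy--Schwarz inequality gives
$w^s|g|^2\lesssim\sum_j\eta(y_j)|h_j|^2$. By Lemma~\ref{l:weights}(a),
$[g]_{\mu_s}\lesssim1$, and hence
$|\langle g,f\rangle|^2\lesssim\|f\|^2_{\cH_{\mu_s}}$. The supremum of the left
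hand side over all such $g$ is $\sum_j2^{js}\tau_{2^j-1}(f)$. By
Theorem~\ref{t:two} and \eqref{e:dyadic},
$\|f\|_{\cA^s}\lesssim\|f\|_{\cH_{\mu_s}}$.

\emph{Step 2: an extension of $\ol f$.} Let $f\in\cA^s$. Put $k_0=0$ and, for
$j\ge1$, let $k_j$ minimize $e_{k-1}-e_k$ over $2^{j-1}<k\le2^j$. Define
\[
Z_j:=Z_{k_{j-1},k_j},\qquad
U_j:=\bigl(Z_j,\sqrt{k_j}\,W_{k_j}\bigr)\in H^2(\cE\oplus\cE).
\]
By \eqref{e:znorm}, $\|Z_j\|_2^2\le e_{k_{j-1}}$ and
$k_j\|W_{k_j}\|_2^2\le2e_{2^{j-1}}$. Therefore
\begin{equation}\label{e:usum}
\sum_{j\ge1}2^{js}\|U_j\|_2^2\lesssim\|f\|^2_{\cA^s}.
\end{equation}
Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$
on $[1,\infty)$, and set
\[
\chi_j:=\chi(2^jw),\qquad\Psi_j:=\Phi_{k_j}-\Phi_{k_{j-1}},\qquad
\Phi:=\sum_{j\ge1}\chi_j\Psi_j.
\]
On the support of $\chi_j$ we have
\begin{equation}\label{e:support}
k_j\le2^j\le1/w,\qquad m\ge1/2,\qquad m^{k_j}\ge(1-2^{-j})^{2^j}\ge1/4.
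\end{equation}
The sum is locally finite, so $\Phi$ is smooth on $\DD$. By \eqref{e:diff},
$|\chi_j\Psi_j|\le2\|Z_j\|$, and in particular $\Phi(0)=0$. Each $\chi_j$ equals
$1$ near $\TT$, and $\sum_j\|Z_j\|_2<\infty$ by \eqref{e:usum}. Hence we may
take boundary values term by term, and Lemma~\ref{l:ext} shows that
\begin{equation}\label{e:bv}
\Phi(r\,\cdot)\longrightarrow\lim_{j\to\infty}\ol{\EE\pi^{k_j}_xf}=\ol f
\quad\text{in }L^2(\sigma)\text{ as }r\to1.
\end{equation}

\emph{Step 3: the derivatives of $\Phi$.} Summation by parts gives
\begin{align*}
\db\Phi&=\sum_{j\ge1}\bigl(\Psi_j\db\chi_j+(\chi_j-\chi_{j+1})\db\Phi_{k_j}\bigr),\\
\Delta\Phi&=\sum_{j\ge1}\bigl(\Psi_j\Delta\chi_j+\partial\chi_j\db\Psi_j
+\db\chi_j\partial\Psi_j+(\chi_j-\chi_{j+1})\Delta\Phi_{k_j}\bigr).
\end{align*}
The $j$-th terms vanish outside $\Omega_j:=\{1/4\le2^jw\le1\}$. On $\Omega_j$
the inequalities \eqref{e:support} hold. Writing $n=k_j$, and using
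\eqref{e:rho} and $\kappa\le\Delta m/m$, we get there
\[
|\partial\chi_j|\lesssim\sqrt\varrho,\qquad|\Delta\chi_j|\lesssim\varrho,\qquad
n\kappa\le2\varrho,\qquad n|\ell|\le2\sqrt\varrho,
\]
and $\|B_n'\|^2=\Delta(m^n)=m^n(n\kappa+n^2|\ell|^2)\le6\varrho$.
Differentiation of the identity in \eqref{e:diff} now yields
\[
|\partial\Psi_j|+|\db\Psi_j|\lesssim\|Z_j'\|+\sqrt\varrho\,\|Z_j\|,
\]
while \eqref{e:db} and \eqref{e:lap} yield
\[
|\db\Phi_n|\lesssim\sqrt\varrho\,\|U_j\|,\qquad
|\Delta\Phi_n|\lesssim\sqrt\varrho\,\bigl(\|U_j'\|+\sqrt\varrho\,\|U_j\|\bigr).
\]
Altogether,
\[
|\db\Phi|\lesssim\Theta,\quad|\Delta\Phi|\lesssim\sqrt\varrho\,\Theta,
\quad\text{where }
\Theta:=\sum_{j\ge1}\mathbf 1_{\Omega_j}\bigl(\|U_j'\|+\sqrt\varrho\,\|U_j\|\bigr).
\]
Each point lies in at most three of the sets $\Omega_j$, and on $\Omega_j$ we
have $w^{-s}\asymp2^{js}$ and $\eta(2^jw)\asymp1$. By \eqref{e:lp},
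Lemma~\ref{l:weights}(a) and \eqref{e:usum},
\begin{equation}\label{e:theta}
\int_\DD\Theta^2w^{-s}\de\gamma\lesssim\|f\|^2_{\cA^s}.
\end{equation}

\emph{Step 4: the inverse estimate.} Let $g\in H^\infty$. Then
$|\Delta(g\Phi)|\lesssim\Theta(|g'|+\sqrt\varrho\,|g|)$. By \eqref{e:theta} and
Lemma~\ref{l:weights}(b) this function is in $L^1(\gamma)$, and \eqref{e:green}
together with \eqref{e:bv} gives
\begin{equation}\label{e:inverse}
|\langle g,f\rangle|=\Bigl|\int_\DD\Delta(g\Phi)\de\gamma\Bigr|
\lesssim\|f\|_{\cA^s}\|g\|_{L^2(\nu)}.
\end{equation}
It remains to replace $\|g\|_{L^2(\nu)}$ by $[g]_{\mu_s}$. Taking $f=K_z$ in
\eqref{e:inverse}, and using \eqref{e:dyadic} and \eqref{e:rhobound}, we obtain
$|g|^2w^s\varrho\lesssim\|g\|^2_{L^2(\nu)}$ for $|z|\le1/2$. Hence there is
$r>0$, depending only on $s$, such that $r\DD$ carries at most half of the
finite integral $\int|g|^2\de\nu$. Outside $r\DD$ we have
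$\log|z|^{-2}\lesssim1-|z|^2$. Thus
\begin{equation}\label{e:numu}
\|g\|_{L^2(\nu)}\asymp[g]_{\mu_s},\quad g\in H^\infty,
\end{equation}
and $\|f\|_{\cH_{\mu_s}}\lesssim\|f\|_{\cA^s}$ by \eqref{e:dual}. The last
assertion of the theorem follows from Lemma~\ref{l:weights}(c).
\end{proof}

\begin{corollary}\label{c:incl}
Suppose that $P$ and $Q$ are not point masses, and let $s>0$. Then
$\cA^s_Q\subseteq\cA^s_P$ if and only if $K_Q(z,z)/K_P(z,z)$ is bounded. In
particular, the inclusion for one value of $s$ implies it for all.
\end{corollary}

\begin{proof}
If the ratio is bounded, Theorem~\ref{t:compare} provides an integer $M$ and a
constant $C$ with $e^P_{Mn}(f)\le Ce^Q_n(f)$ for all $f$ and all $n\ge1$, which
gives the inclusion. Conversely, an inclusion is bounded by the Closed Graph
Theorem, and we apply it to $K_z$ using \eqref{e:dyadic}.
\end{proof}

For rates slower than that in \eqref{e:ag}, the criterion can be expressed
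directly in terms of $f'$.

\begin{corollary}\label{c:slow}
If $0<s<1$ then, uniformly in $P$ and $f\in H^2$,
\[
\|f\|^2_{\cA^s}\asymp\frac{|f(0)|^2}{K_P(0,0)^s}
+\int_\DD|f'(z)|^2\frac{(1-|z|^2)^{1-s}}{K_P(z,z)^s}\de A(z).
\]
\end{corollary}

\begin{proof}
Write $\delta(z)=1-|z|^2$. For $u,v\in\DD$, \eqref{e:mob} and
$|1-u\ol v|\ge1-|v|$ give $\delta(b_v(u))\delta(v)\le4\delta(u)$. Put
$u=b_a(\zeta)$ and $v=b_a(z)$, use $|b_v(u)|=|b_z(\zeta)|$, and integrate in
$a$. We obtain
\begin{equation}\label{e:harnack}
w(z)\le\frac{4|1-z\ol\zeta|^2}{\delta(z)\delta(\zeta)}\,w(\zeta).
\end{equation}
In particular $w\asymp w(0)$ for $|z|\le3/4$. By the submean inequality, it
follows that $\int|h|^2w^{\pm s}\de\gamma\asymp\int|h|^2w^{\pm s}\delta\de A$
for holomorphic $h$. By Lemma~\ref{l:weights}(b) and \eqref{e:numu},
\begin{equation}\label{e:dir}
[g]_{\mu_s}^2\asymp w(0)^s|g(0)|^2+\int_\DD|g'|^2w^s\delta\de A,
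\quad g\in H^\infty.
\end{equation}
Since $\langle g,f\rangle=g(0)\ol{f(0)}+\int g'\ol{f'}\de\gamma$, the estimate
$\lesssim$ follows from \eqref{e:dual} and Theorem~\ref{t:classes}.

For the converse, the choice $g=1$ bounds the term with $f(0)$. For a bounded
measurable $\xi$ with compact support in $\DD$, let
\[
g(z)=\int_\DD\frac{z\,\xi(\zeta)}{(1-z\ol\zeta)^2}\,
w(\zeta)^{-s/2}\delta(\zeta)^{1/2}\de A(\zeta).
\]
Then $g\in H^\infty$, $g(0)=0$, and
$\langle g,f\rangle=\int\xi\ol{f'}w^{-s/2}\delta^{1/2}\de A$. By
\eqref{e:harnack},
\[
|g'(z)|w(z)^{s/2}\delta(z)^{1/2}\lesssim
\int_\DD\frac{(\delta(z)\delta(\zeta))^{(1-s)/2}}{|1-z\ol\zeta|^{3-s}}
|\xi(\zeta)|\de A(\zeta).
\]
This integral operator is bounded on $L^2(A)$, by Schur's test with the function
$\delta^{-1/2}$ and the standard estimate
\[
\int_\DD\frac{\delta(\zeta)^{-s/2}}{|1-z\ol\zeta|^{3-s}}\de A(\zeta)
\lesssim\delta(z)^{s/2-1},
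\]
see \cite[Chapter~1]{HKZ}. So $[g]_{\mu_s}\lesssim\|\xi\|_{L^2(A)}$ by
\eqref{e:dir}, and taking the supremum over $\xi$ bounds the integral term.
\end{proof}

The restriction on $s$ cannot be relaxed to $s\le1$. Indeed, for $s=1$, $P$ the
point mass at $a$ and $f=K_a$, the left hand side is $K(a,a)$, while the
integral equals $K(a,a)\log K(a,a)$.

\subsection{Almost Sure Rates and Geometric Rates}
A slow decay of $e_n(f)$ might be caused by rare unfavourable samples. On the
polynomial scale this does not happen.

\begin{theorem}[Almost Sure Rates]\label{t:as}
Let $s>0$ and $f\in H^2$. The series
\[
\Sigma(x):=\sum_{n=0}^\infty(n+1)^{s-1}\|f-\pi^n_xf\|_2^2
\]
converges almost surely if $f\in\cH_{\mu_s}$, and diverges almost surely
otherwise.
\end{theorem}

\begin{proof}
Here the norms are taken for each fixed $x$. Put $D_n(x)=\|f-\pi^n_xf\|_2^2$.
The first assertion follows from Theorem~\ref{t:classes}. For the second, assume
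that $P^\NN(\Sigma\le L)=2\epsilon>0$ for some $L<\infty$. We shall prove that
$f\in\cA^s$.

Let $M_n$ be the largest number with $P^\NN(D_n\ge M_n)\ge1-\epsilon$. The
sequence $(M_n)_n$ is nonincreasing, and $P^\NN(D_n>M_n)\le1-\epsilon$. The
event $\{D_n\ge M_n,\ \Sigma\le L\}$ has probability at least $\epsilon$, so
\[
\epsilon\sum_n(n+1)^{s-1}M_n\le\EE\bigl(\Sigma\mathbf 1_{\{\Sigma\le L\}}\bigr)
\le L.
\]
Put $a_{-1}=\|f\|_2^2$ and $a_i=M_{2^i}$ for $i\ge0$. Then
$\sum_i2^{is}a_i<\infty$. For $0\le i\le j$, divide the first $2^j$ points into
$2^{j-i}$ independent blocks of length $2^i$. The error for the whole sample is
at most the error for each block, hence
$P^\NN(D_{2^j}>a_i)\le(1-\epsilon)^{2^{j-i}}$. Considering the least $i$ with
$D_{2^j}>a_i$, we find
\[
e_{2^j}(f)\le a_j+\sum_{i=0}^ja_{i-1}(1-\epsilon)^{2^{j-i}}.
\]
Since $\sum_k2^{ks}(1-\epsilon)^{2^k}<\infty$, we conclude that
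$\sum_j2^{js}e_{2^j}(f)<\infty$.
\end{proof}

The last result is a counterpart, for the mean squared error, of the theorems of
Walsh \cite{Walsh}. It applies even when the poles of the approximants are dense
outside the disc.

\begin{theorem}[Geometric Rates]\label{t:geom}
Let $0<\lambda<1$, and let $S_\lambda$ be the compact set
$\{z\in\DD\mid m(z)\le\lambda\}$. For $f\in H^2$, we have
$\limsup_ne_n(f)^{1/n}\le\lambda$ if and only if the function
\[
\widetilde f(z):=\sum_{k\ge0}\ol{f_k}z^{-k-1},\quad|z|>1,
\]
extends holomorphically to $\CC\setminus S_\lambda$.
\end{theorem}

\begin{proof}
Suppose that $\widetilde f$ extends. If $S_\lambda$ is empty, then $f=0$.
Otherwise, given $\lambda<\lambda'<1$, choose a cycle $\Gamma$ in
$\{\lambda<m<\lambda'\}$ that winds once around each point of $S_\lambda$. By
Cauchy's Theorem, for every polynomial $h$,
\[
\langle B_nh,f\rangle=\frac1{2\pi\iac}\int_\TT B_nh\widetilde f\de z
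=\frac1{2\pi\iac}\int_\Gamma B_nh\widetilde f\de z.
\]
Taking the supremum over $\|h\|_2\le1$, squaring and averaging, we get
$e_n(f)\le C\int_\Gamma m^n|\de z|=O((\lambda')^n)$.

Conversely, suppose that $\limsup_ne_n(f)^{1/n}\le\lambda$. By \eqref{e:znorm},
$\limsup_n\|W_n\|_2^{2/n}\le\lambda$, and
$\|W_n(z)\|^2\le K(z,z)\|W_n\|_2^2$. By \eqref{e:diff}, the series
$\Phi=\sum_{n\ge1}(\Phi_n-\Phi_{n-1})$ converges locally uniformly on
$\DD\setminus S_\lambda$. By \eqref{e:db}, $\db\Phi_n\to0$ locally uniformly
there, so $\Phi$ is holomorphic. By \eqref{e:diff} again, the series converges
in $L^2$ of the circles $|z|=r$, uniformly for $r$ near $1$. Hence
Lemma~\ref{l:ext} gives $\Phi(r\,\cdot)\to\ol f$ in $L^2(\sigma)$, and the
Laurent series of $\Phi$ near $\TT$ is $\sum_k\ol{f_k}z^{-k}$. If
$0\notin S_\lambda$ then $\Phi(0)=0$. Thus $\Phi(z)/z$ is the required
extension.
\end{proof}

\section{Examples}\label{s:ex}

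We now make the preceding criteria explicit in two settings.

\subsection{Rotation invariant distributions}
Let $P$ be rotation invariant and not concentrated at $0$. Expanding $b_a$ in a
power series, we find that
$1-K_P(z,\zeta)/K(z,\zeta)=\sum_kp_k(z\ol\zeta)^k$, where
\[
p_0=\int|a|^2\de P(a),\qquad
p_k=\int(1-|a|^2)^2|a|^{2k-2}\de P(a),\quad k\ge1.
\]
These numbers form a probability distribution with mean $1$. If $T_n$ is the sum
of $n$ independent variables with this distribution, then
Proposition~\ref{p:kernel} gives
\begin{equation}\label{e:walk}
e_n(f)=\sum_{k=0}^\infty|f_k|^2\Pr(T_n\le k).
\end{equation}
By Markov's inequality, $\Pr(T_n\le k)\ge1/2$ for $n\le k/2$, and
$\Pr(T_n\le k)\le2^k(\sum_ip_i2^{-i})^n$ for all $n$. It follows that
\[
\cA^s_P=\cD_s:=\Bigl\{f\in H^2\Bigm|\sum_k(k+1)^s|f_k|^2<\infty\Bigr\}.
\]
Also, $K_P(z,z)=\sum_k\Pr(T_1>k)|z|^{2k}\le1$.

For every probability measure $Q$ we have
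$K_Q(z,z)\ge\frac14\int(1-|a|^2)\de Q(a)>0$. Hence Corollary~\ref{c:incl} gives
a dichotomy for all $Q$ other than point masses, with no symmetry assumed. If
$K_Q$ is bounded, then $\cA^s_Q=\cD_s$ for all $s$, exactly as for Taylor
polynomials. If $K_Q$ is unbounded, then $\cA^s_Q$ strictly contains $\cD_s$ for
all $s$.

For $P=A$, the example in \cite[Subsection~4.2]{AG}, we have
\[
K_P(z,\zeta)=\sum_{k=0}^\infty\frac{(z\ol\zeta)^k}{(k+1)(k+2)},
\]
so $\cH_P=\cD_2=\cA^2_P$. For $f\in\cH_P$ the squared error is therefore
$o(n^{-2})$, both in mean and almost surely. For $f=z^k$, the bound \eqref{e:ag}
is $(k^2+3k+1)/n$, which is small only when $n$ is much larger than $k^2$. By
\eqref{e:walk} and the law of large numbers, $e_{\lceil ck\rceil}(z^k)$ in fact
tends to $1$ if $c<1$ and to $0$ if $c>1$, as $k\to\infty$.

Finally, let $Q_r$ be the uniform distribution on the circle $|a|=r$. Then
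$K_{Q_r}(z,z)=(1-r^2)/(1-r^2|z|^2)$, and
\[
-\log m_{Q_r}(z)=F\Bigl(\frac{r^2}{1-r^2}+\frac{|z|^2}{1-|z|^2}\Bigr),
\qquad F(t):=\log\Bigl(1+\frac1t\Bigr).
\]
The function $F(t)=\int_0^1(t+y)^{-1}\de y$ is log-convex. For $0<r<R<1$, the
ratio $\log m_{Q_r}/\log m_{Q_R}$ thus decreases in $|z|$, and its limit at the
boundary is $1$. Consequently,
\[
\Lambda(Q_r,Q_R)=1,\qquad\Lambda(Q_R,Q_r)=\frac{\log r}{\log R}.
\]

\subsection{The hyperbolic secant kernel}
The map $u\mapsto\tanh u$ sends the strip $|\operatorname{Im}u|<\pi/4$ onto
$\DD$, and
\[
K(\tanh u,\tanh v)=\cosh u\,\cosh v\,\operatorname{sech}(u-v),\quad u,v\in\RR.
\]
So $f\mapsto f(\tanh u)/\cosh u$ is a unitary map from $H^2$ onto the RKHS of
the translation invariant kernel $\operatorname{sech}(u-v)$ on $\RR$, and it
preserves the spans of kernel functions. We identify a nonatomic distribution
$P$ on $\RR$ with its image in $\DD$. For $u=t+\iac y$ in the strip,
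\[
w_P(\tanh u)=\int_\RR\bigl(1-|\tanh(u-v)|^2\bigr)\de P(v)
=\int_\RR\frac{\cos2y}{\cosh^2(t-v)-\sin^2y}\de P(v).
\]
This lies between $\cos(2y)\,(P*\operatorname{sech}^2)(t)$ and twice that
quantity. By Theorem~\ref{t:compare}, for nonatomic $P$ and $Q$,
\[
\Lambda(P,Q)<\infty\quad\Longleftrightarrow\quad
\sup_{t\in\RR}\frac{(Q*\operatorname{sech}^2)(t)}
{(P*\operatorname{sech}^2)(t)}<\infty.
\]
If $\int\emath^{2|v|}\de P(v)<\infty$, then $(P*\operatorname{sech}^2)(t)$ is
comparable to $\emath^{-2|t|}$. Thus a Gaussian distribution and the uniform
distribution on an arbitrarily short interval approximate every function equally
well, up to constant factors in the sample size and in the error. For the
Laplace density $\frac a2\emath^{-a|v|}$ with $0<a<2$, the convolution is
comparable to $\emath^{-a|t|}$, and every class $\cA^s_P$ grows strictly as $a$
decreases.

\section{Conclusions}

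In the Hardy space, the diagonal of $K_P$ determines the relative cost of
sampling distributions, the polynomial approximation classes, and the geometric
rates. Two facts are responsible. The projection error is described by a product
of independent Blaschke factors, which makes it computable on kernel functions.
The interpolant is symmetric in the sample, which allows the $\db$-derivative of
its weighted average to be controlled by one increment, and so carries the
information from kernel functions to all functions.

The product structure is not available in a general RKHS. We do not know whether
Theorems~\ref{t:compare} and \ref{t:classes} have counterparts in the Bergman or
Dirichlet spaces, and we have not tried to optimize the constant $C_0$ or the
exponent $4$ in Theorem~\ref{t:two}.

\end{document}
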